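# MIS in Hypergraphs of Fixed Rank $r$: $O(r^2\log\log\Delta)$ Expected Congested Clique Rounds and $\Theta(r\log\log n)$ Semi-Streaming Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On graphs, the random order Greedy algorithm for maximal independent set (MIS) can be simulated in doubly logarithmic time, because it leaves a sparse residual graph. We ask whether this survives when an edge may contain up to $r$ vertices, and how the cost grows with $r$.

We prove residual sparsity for hypergraphs and use it to simulate Greedy exactly in $O(r^2\log\log\Delta)$ expected rounds of the congested clique, where $\Delta$ bounds the degrees. For insertion-only streams we determine the dependence on the rank. For every fixed $r\ge2$ and large $n$, the number of passes that randomized algorithms with $n\operatorname{polylog}n$ space need to find an MIS lies between $\frac16r\log\log n$ and $5r\log\log n$. The exponent of the polylogarithm may depend on $r$.

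## 1 Introduction

**The Congested Clique and Streaming Models.** Let $G=(V,E)$ be an $n$-vertex hypergraph of rank $r\ge 2$, so its edges are non-empty sets of at most $r$ vertices. A set of vertices is *independent* if it contains no edge. The maximal independent sets are the complements of the minimal hitting sets.

In the CONGESTED-CLIQUE model, every vertex is a processor that initially knows the edges containing it. In one round, any two processors may exchange $O(\log n)$ bits. In the streaming model, a single processor makes passes over the list of edges, whose order is fixed in advance by an adversary, and holds its output in memory at the end. It is a *semi-streaming* algorithm if it uses $n\operatorname{polylog}n$ bits. Local computation is free in both models.

**Greedy Beyond Graphs.** Konrad [13] computes an MIS of a graph in $O(\log\log\Delta)$ rounds of the CONGESTED-CLIQUE (see also [10]). His algorithm rests on *residual sparsity*: once Greedy has processed $k$ random vertices, the undecided vertices induce a graph of maximum degree $O(\frac nk\log n)$. Rapidly growing blocks of the order can therefore be simulated in constant time each.

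The proof uses the fact that residual degrees never increase. This fails already for $r=3$, where selecting a vertex $v$ turns each edge $\{v,a,b\}$ into a new constraint $\{a,b\}$. Is the doubly logarithmic simulation special to graphs? If not, what does a larger rank cost?

**Results.** The simulation extends to every rank.

**Theorem 1.** *Let $G$ have rank $r$, and let every vertex lie in at most $\Delta$ edges, $\Delta\ge4$. There is a CONGESTED-CLIQUE algorithm that always outputs the MIS chosen by Greedy for a uniform random order and runs in $O(r^2\log\log\Delta)$ expected rounds.*

In the streaming model, the dependence on the rank is linear.

**Theorem 2.** *Fix $r\ge2$, let $n$ be large, and let $0<\varepsilon\le1/2$. There is a streaming algorithm that makes at most $r+2+6r\ln(1+1/\varepsilon)$ passes, uses $n^{1+\varepsilon}(\log n)^{O_r(1)}$ bits, and with high probability outputs the random order Greedy MIS of a hypergraph of rank $r$.*

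**Theorem 3.** *Fix $r\ge2$, let $n$ be large, and let $p\ge1$. Every $p$-pass streaming algorithm that outputs some MIS of an $r$-uniform hypergraph with probability at least $2/3$ uses at least*
$$n^{1/(1-(1-1/r)^p)}\cdot2^{-O_r(p^2\sqrt{\log n})}\ \text{ bits.}$$

**Corollary 1 (Main Result).** *For fixed $r\ge2$ and large $n$, randomized semi-streaming algorithms for MIS in rank $r$ need more than $\frac16r\log\log n$ passes, and $5r\log\log n$ passes suffice. With $n^{1+\varepsilon}\operatorname{polylog}n$ bits, for fixed $0<\varepsilon\le1/2$, the optimal number of passes is $\Theta(r\log(1/\varepsilon))$.*

**Techniques.** We count only the inclusion-minimal residual edges, which we call *circuits*. Moving a proper subset of a circuit into the processed part of the order changes no earlier decision of Greedy. This yields a bound on the expected number of circuits (Lemma 1), from which we also derive a bound on maximum degrees (Lemma 2).

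The few circuits may be hidden among many non-minimal edges. Collecting them in order of size takes $r$ steps per block and gives Theorem 1. Theorem 2 needs only one pass per block. We give every set a *cost* that measures how late its vertices come in the order, and we maintain all circuits of cost at most $Y$. One pass raises this threshold to $Y^2$, and processing a block lowers it back to $Y$. During a pass we discard an edge when one of its subsets already has too many stored extensions. Residual sparsity guarantees that no circuit is discarded.

For Theorem 3, we hide $k$ smaller instances among $k^r$ instances, using only about $k$ times as many vertices. Every level of this construction costs the algorithm a pass.

**Residual Sparsity and Other Borrowed Ideas.** For graphs, versions of residual sparsity appear in [6], [1] and [13]. Our Lemma 1 is a double count in the spirit of the sampling lemma of Gärtner and Welzl [9]. Lemma 2 adapts to Greedy the "migration and collapse" analysis that Kelsen [12] and Harris [11] gave for an algorithm of Beame and Luby [4]. Saturation rules similar to ours are used in streaming kernelization [8] and in container algorithms [7].

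The case $r=2$ of Theorem 3, up to the form of the lower order factor, is due to Assadi, Konrad, Naidu and Sundaresan [2]. We extend their hierarchical embedding to hypergraphs by combining polynomials of degree $r-1$ with Behrend's sphere argument [5]. We analyze it directly, in the manner of pointer chasing [15].

**Further Related Work.** Harris [11] computes an MIS in rank $r$ in $(\log n)^{2^{r+3}+O(1)}$ parallel time, and in as many CONGEST rounds. Kutten et al. [14] give an $O(\log^2n)$-round LOCAL algorithm, and Balliu et al. [3] study the dependence on $\Delta$ and $r$ in that model. For $r\ge3$, we know of no earlier sublogarithmic bound in either of our models, and of no semi-streaming pass lower bound that grows with $r$.

**Outline.** Section 2 fixes notation, and Section 3 proves residual sparsity. Sections 4, 5 and 6 prove Theorems 1, 2 and 3. Section 7 concludes.

## 2 Preliminaries

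We write $\log$ for the binary logarithm. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless there is a subscript $r$. In Lemma 2 and in Sections 5 and 6, $r$ is fixed and $n$ is large. *High* probability means at least $1-1/n$, and *overwhelming* probability means $1-n^{-\omega(1)}$.

**Arrival Times.** Every vertex $v$ draws an independent arrival time $x_v$, exponentially distributed with mean 1. Sorting by arrival time gives a uniform random order. A vertex is *pending* at time $t$ if $x_v>t$.

**Routing.** If the processors hold $M$ words of $O(\log n)$ bits in total, all words can be made public in $O(1+M/n)$ rounds. The processors announce their counts and number the words consecutively, processor by processor. Word $i$ is sent to processor $i\bmod n$, which forwards it to everyone.

**Concentration Bound.** Fix a time interval of length $H$. Suppose that at every moment each pending vertex carries a value in $[0,\beta]$, determined by the past, and that these values sum to at most $a\beta$. Let $W$ be the total value of the vertices arriving in the interval, each valued just before its arrival. Since $e^y\le1+2y$ on $[0,1]$, the usual exponential supermartingale gives $\mathbb E[e^{W/\beta}]\le e^{2aH}$. Hence
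$$\mathbb P[W>3aH\beta]\le e^{-aH}.\tag{1}$$

**Information.** We use the chain rule and two other standard facts. If $X_1,\dots,X_k$ are independent given $Z$, then $\sum_i\mathrm I(X_i;Y\mid Z)\le\mathrm I(X_1,\dots,X_k;Y\mid Z)$ (superadditivity). The squared total variation distance is at most the Kullback–Leibler divergence (Pinsker's inequality).

## 3 Sequential Random Order Greedy Algorithm for Hypergraph MIS

> **Algorithm 1.** Random order Greedy.
>
> 1. Draw the arrival times and set $I\gets\emptyset$.
> 2. When $v$ arrives, add it to $I$ if $I\cup\{v\}$ is independent.
> 3. Return $I$ once all vertices have arrived.

Let $I_t$ be the set $I$ at time $t$. A set $T$ of pending vertices is *free* if $I_t\cup T$ is independent. A *circuit* is a minimal set of pending vertices that is not free. Every circuit equals $e\setminus I_t$ for some edge $e$. For $T\ne\emptyset$ and $s\ge1$, let $d_s(T)$ be the number of circuits of size $|T|+s$ that contain $T$.

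The pending vertices and the circuits form the *residual hypergraph*. Arrival times are memoryless, so after time $t$ the process is a fresh run of Algorithm 1 on this hypergraph.

**Observation 1.** *For $t<t'$, every circuit $C'$ at time $t'$ equals $C\setminus I_{t'}$ for some circuit $C$ at time $t$.*

Indeed, $(I_{t'}\setminus I_t)\cup C'$ contains a circuit $C$ at time $t$. The set $C\setminus I_{t'}\subseteq C'$ is not free at time $t'$, so it equals $C'$.

**Lemma 1.** *Let $T\neq\emptyset$, $1\le s\le r-|T|$, $t>0$ and $\tau=1-e^{-t}$. At time $t$,*
$$\mathbb E[d_s(T)]\le\binom{r-|T|}{s}\Big(\frac{1-\tau}{\tau}\Big)^s\,\mathbb P[T\text{ is a circuit}].$$

*Proof.* The set $S$ of arrived vertices contains every vertex independently with probability $\tau$. We may take its order from an independent uniform permutation of $V$. Fix this permutation, and let $f(S)$ be the output of Greedy on $S$.

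Call $(S,P)$ a *pair* if $|P|=s$, $P\cap T=\emptyset$, and $T\cup P$ is a circuit when $S$ is the set of arrived vertices. For a pair, $f(S)\cup P$ is independent, because $T\ne\emptyset$. Induction along the permutation gives
$$f(S\cup P)=f(S)\cup P.$$
Namely, the vertices of $f(S)\cup P$ are accepted since this set is independent, and each vertex of $S\setminus f(S)$ is rejected because of the same edge as before. It follows that $T$ is a circuit for $S'=S\cup P$.

Now fix $S'$ for which $T$ is a circuit, and fix an edge $e\subseteq f(S')\cup T$. For any pair with $S\cup P=S'$, the set $e\setminus f(S)$ is a non-free subset of the circuit $T\cup P$. Hence $T\cup P\subseteq e$, and at most $\binom{r-|T|}s$ pairs lead to $S'$.

The probability of the outcome $S$ is $(\frac{1-\tau}\tau)^s$ times that of $S'$. Summing over all pairs proves the lemma. ∎

Note that $\frac{1-\tau}\tau=\frac1{e^t-1}\le\frac1t$. The streaming algorithm needs a bound for all sets $T$ at once.

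**Lemma 2.** *For fixed $r$ there is $\Lambda=(\log n)^{O_r(1)}$ such that, with overwhelming probability, $d_s(T)\le(\Lambda/t)^s$ for all $T\ne\emptyset$, all $s\ge1$ and all times $0<t\le1$.*

*Proof.* Let $\lambda=\lceil\log^2n\rceil$, $A_2=1$ and $A_{j+1}=\lambda^2A_j^2$. Call the residual hypergraph *$D$-bounded* if $d_s(T)\le D^s/A_{|T|+s}$ for all $T$ and $s$. We first prove the following claim.

*Claim.* Start the process from a $D$-bounded hypergraph, with $D\ge1$. With overwhelming probability, no $d_s(T)$ exceeds twice its bound up to time $\lambda A_r/D$, and at that time the hypergraph is $D/2$-bounded.

Let $\theta$ be the first time at which some $d_s(T)$ exceeds twice its bound. Fix $T$ and $s$ with $j=|T|+s\le r$, and put $b=D^s/A_j$ and $\delta=2^{-r}$. Divide $[0,\lambda A_r/D]$ into *periods* of length $H=\lambda A_j/D$. Each of the following two statements holds in any given period with overwhelming probability.

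*(i) The increases of $d_s(T)$ in the period, up to and including time $\theta$, sum to at most $\delta b$.*

By Observation 1, the arrival of $v\notin T$ raises $d_s(T)$ by at most $d_s(T\cup\{v\})$. An arrival in $T$ sets it to zero. Before $\theta$, each of these values is at most $\beta=2D^s/A_{j+1}$, and their sum is $(s+1)d_{s+1}(T)\le rD\beta$. By (1), except with probability $e^{-\lambda}$, the total increase is at most $3rDH\beta=6rb/\lambda\le\delta b$.

*(ii) Either $\theta$ occurs by the end of the period, or $d_s(T)\le\delta b$ at some moment of the period.*

Split the period into windows of length $h=2^{-r-3}/D$. Condition on the past at the start of a window, and suppose that $\theta$ has not occurred and $d_s(T)>\delta b$.

A circuit $C$ is destroyed only by the arrival of a vertex of $C$, or of a vertex $v$ such that $A\cup\{v\}$ is a circuit for some non-empty $A\subsetneq C$. Before $\theta$ there are at most $r+2^r\cdot2D\le2^{r+2}D$ such vertices. So $C$ is destroyed within the window, and no later than $\theta$, with probability at most $1/2$.

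Consequently, either $\theta$ falls in the window with probability at least $1/4$, or every circuit survives the window with probability at least $1/4$. In the second case, $\mathbb E[d_s(T)]\ge\delta b/4$ at the end of the window. Lemma 1, applied to the residual hypergraph, then shows that $T$ is a circuit at that moment with probability at least $2^{-r}h^s\delta b/4=\Omega_r(1/A_j)$. When $T$ is a circuit, $d_s(T)=0$.

Each window thus establishes (ii) with conditional probability $\Omega_r(1/A_j)$. There are at least $\lambda A_j$ windows, so (ii) fails with probability $e^{-\Omega_r(\lambda)}$.

By a union bound, assume (i) and (ii) for all $T$, $s$ and periods. Suppose that $\theta\le\lambda A_r/D$, with witness $(T,s)$. If $\theta$ lies in the first period, then $d_s(T)\le b+\delta b$ at time $\theta$. Otherwise, (ii) for the last period ending before $\theta$, together with (i), gives $d_s(T)\le3\delta b$. Both bounds contradict $d_s(T)>2b$. Finally, (i) and (ii) for the last period give $d_s(T)\le2\delta b\le b/2^s$ at its end. This proves the claim.

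The input is $D_0$-bounded for $D_0=nA_r$. Apply the claim successively with $D_i=D_0/2^i$, as long as $D_i\ge1$. These $O(\log n)$ stages cover $[0,1]$. A time $t$ in stage $i$ satisfies $t\le2\lambda A_r/D_i$, so $d_s(T)\le2D_i^s\le(4\lambda A_r/t)^s$. Take $\Lambda=4\lambda A_r$. ∎

## 4 MIS Algorithm in the Congested Clique Model

### 4.1 Algorithm

Set $\tau_0=0$, $\tau_1=1/\Delta$ and $\tau_{i+1}=\min\{1,(2\tau_i^{r-1})^{1/r}\}$, stopping when the value 1 is reached. Block $B_i$ consists of the vertices $v$ with $1-e^{-x_v}\in(\tau_{i-1},\tau_i]$.

> **Algorithm 2.** Hypergraph MIS in the CONGESTED-CLIQUE.
>
> 1. **Agree on the order.** The vertices announce their degrees to determine $\Delta$. One vertex draws all arrival times and tells every vertex its position and block. Every vertex announces these. Set $I\gets\emptyset$.
> 2. **Simulate Greedy.** For each block $B$ in turn:
>    - (a) For $j=1,\dots,r$, make public all distinct sets $e\setminus I\subseteq B$ of size $j$ that contain no set published earlier for this block. Each set is submitted by its vertex of smallest ID.
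>    - (b) Every vertex locally continues Greedy through $B$ and updates $I$.

### 4.2 Analysis

By induction on $j$, Step 2(a) publishes exactly the circuits contained in $B$. These determine which subsets of $B$ are free, so Step 2(b) can be carried out.

**Lemma 3.** *For each block, the published circuits have expected total size at most $3n$.*

*Proof.* Singletons contribute at most $n$. In the first block, larger circuits contribute at most $\sum_e|e|\tau_1^2\le n$ in expectation.

Consider a later block, with endpoints $\tau<\tau'$. Given the past, the pending vertices belong to it independently with probability $\frac{\tau'-\tau}{1-\tau}$. Apply Lemma 1 with $T=\{v\}$, noting that $v$ is pending with probability $1-\tau$. Circuits of size at least two have expected total size at most
$$n\sum_{s\ge1}\binom{r-1}s\Big(\frac{1-\tau}\tau\Big)^s(1-\tau)\Big(\frac{\tau'-\tau}{1-\tau}\Big)^{s+1}\le n\tau'\Big(\frac{\tau'}\tau\Big)^{r-1}\le2n.\qquad∎$$

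**Theorem 1 (restated).** *Algorithm 2 computes the random order Greedy MIS in $O(r^2\log\log\Delta)$ expected rounds.*

*Proof.* Correctness was shown above. Degrees are at most $n^r$, so Step 1 takes $O(r)$ rounds. By Lemma 3 and the routing bound, each block takes $O(r)$ expected rounds. Until the last block, $\log(2/\tau_{i+1})=(1-1/r)\log(2/\tau_i)$. Hence there are $O(r\log\log\Delta)$ blocks. ∎

## 5 MIS Algorithm in the Streaming Model

### 5.1 Algorithm

All times $t$ in this section are powers of two in $[1/n,1]$. Let $\hat x_v$ be the smallest power of two that is at least $\max\{x_v,1/n\}$. The *cost* at time $t$ of a set $F$ of pending vertices is
$$c_t(F)=\prod_{v\in F}\frac{Q\,\hat x_v}{t},$$
where $Q=(\log n)^{O_r(1)}$ is given by Lemma 4. All factors exceed 1, so cost increases under inclusion. Put $Z=n^\varepsilon(2Q)^{6r}$ and $Y_t=(Z/t)^{1/3}$.

The algorithm maintains $I_t$ and the family $\mathcal C$ of all circuits of cost at most $Y_t$. During a pass it builds a further family $\mathcal F$. The *load* of a non-empty set $T$ is computed from $\mathcal F$ when needed:
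$$\operatorname{load}(T)=\sum_{F\in\mathcal F:\ F\supsetneq T,\ c_t(F\setminus T)\le Y_t}\frac1{c_t(F\setminus T)}.$$

> **Algorithm 3.** Streaming hypergraph MIS.
>
> 1. **Start.** Draw and store the order and the values $\hat x_v$. Let $t$ be the power of two in $[1/n,2/n)$. In one pass, store all edges among the arrived vertices and compute $I_t$. In $r$ more passes, collect $\mathcal C$ in order of size, as in Algorithm 2.
> 2. **While** $t<1$:
>    - (a) Set $\mathcal F\gets\emptyset$ and make one pass. Consider each set $F=e\setminus I_t$ that consists of pending vertices, has cost at most $Y_t^2$, and contains no member of $\mathcal C$. Add it to $\mathcal F$ unless some non-empty $T\subsetneq F$ has $c_t(F\setminus T)\le Y_t$ and $\operatorname{load}(T)\ge1$.
>    - (b) Let $\mathcal C^+$ be the family of minimal members of $\mathcal C\cup\mathcal F$.
>    - (c) Let $K$ be the largest power of two with $(KQ)^r\le Y_t$ and $Kt\le1$. Put $t'=Kt$, and use $\mathcal C^+$ to compute $I_{t'}$.
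>    - (d) Take the sets $C\setminus I_{t'}$, for $C\in\mathcal C^+$, that at time $t'$ consist of pending vertices and have cost at most $Y_{t'}$. Let $\mathcal C$ be the minimal ones. Set $t\gets t'$.
> 3. **Finish.** Complete Greedy using $\mathcal C$.

### 5.2 Analysis

We first express residual sparsity in terms of costs.

**Lemma 4.** *There is $Q=(\log n)^{O_r(1)}$, with $Q\ge48\log^2n$, such that with overwhelming probability, for all $t$ and all non-empty $T$,*
$$\sum_{C\supsetneq T}\frac1{c_t(C\setminus T)}\le2^{-r-2}\qquad\text{and}\qquad\sum_C\frac1{c_t(C)}\le tn.\tag{2}$$
*Both sums range over circuits at time $t$.*

*Proof.* Fix $t$ and condition on a past for which the bounds of Lemma 2 hold at time $t$. For pending $v$, the variables $\xi_v=t/\hat x_v\in[0,1]$ are independent, and
$$\mathbb E[\xi_v]\le\int_0^\infty\frac{t\,e^{-y}}{t+y}\,dy\le\eta:=3t\log n.$$
By Lemma 2, every non-empty set $A$ satisfies
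$$\sum_{C\supseteq A}\eta^{|C\setminus A|}\le\mu:=\sum_{s=0}^{r-1}(3\Lambda\log n)^s.$$

Fix $T$ with $|T|<r$. Let $R=\sum_{C\supsetneq T}\prod_{v\in C\setminus T}\xi_v$ and $k=\lceil\log^2n\rceil$. Since $\xi_v\le1$,
$$\mathbb E[R^k]\le\sum_{C_1,\dots,C_k\supsetneq T}\eta^{|(C_1\cup\dots\cup C_k)\setminus T|}\le\big((kr)^r\mu\big)^k.$$
For the last step, choose the circuits one at a time. There are at most $(kr)^r$ choices for $A=C_i\cap(T\cup C_1\cup\dots\cup C_{i-1})$, and each contributes a factor of at most $\mu$.

By Markov's inequality, $R\le2(kr)^r\mu$ except with probability $2^{-k}$. The first sum in (2) is at most $R/Q$, so $Q\ge2^{r+3}(kr)^r\mu$ suffices. A union bound covers all $T$ and $t$.

Applying the first inequality to singletons bounds the second sum by $2\sum_v\xi_v/Q$. The Chernoff bound gives $\sum_v\xi_v\le24\,tn\log^2n$ with overwhelming probability, since $tn\ge1$. ∎

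**Lemma 5.** *Assume (2), write $Y=Y_t$, and suppose that $\mathcal C$ consists of the circuits of cost at most $Y$. Then $\mathcal C^+$ consists of the circuits of cost at most $Y^2$, and $|\mathcal C|+|\mathcal F|\le4nZ$.*

*Proof.* A load increases only while it is below 1, and then by at most 1. So all loads are at most 2.

We claim that a non-empty free set $T$ always has load below 1. We may assume $|T|<r$. A set $F$ that contributes to this load is not free, so it contains a circuit $C$. Since $T$ is free, $C\not\subseteq T$. Also $C\not\subseteq F\setminus T$, for otherwise $c_t(C)\le Y$ and $F$ would contain a member of $\mathcal C$. Thus $A=C\cap T$ is a non-empty proper subset of $C$.

For a fixed $C$, the sets $F\supseteq T\cup C$ contribute at most
$$\frac{1+\operatorname{load}(T\cup C)}{c_t(C\setminus A)}\le\frac3{c_t(C\setminus A)},$$
where the term 1 accounts for $F=T\cup C$. Summing over $C$ and $A$ and using (2), we get $\operatorname{load}(T)\le3\cdot2^r\cdot2^{-r-2}<1$, as claimed.

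Every circuit with cost in $(Y,Y^2]$ is considered in Step 2(a). Its proper subsets are free, so it is stored. Conversely, every stored set contains a circuit of cost at most $Y^2$. This proves the statement about $\mathcal C^+$.

By (2), $|\mathcal C|\le Ytn$, and at most $Y^2tn$ circuits have cost at most $Y^2$. Each $F\in\mathcal F$ contains such a circuit $C$. Since $C\notin\mathcal C$, we have $c_t(C)>Y$ and hence $c_t(F\setminus C)<Y$. So either $F=C$, or $F$ contributes more than $1/Y$ to the load of $C$. Each $C$ therefore accounts for at most $2Y+1$ stored sets, and $|\mathcal C|+|\mathcal F|\le4Y^3tn=4nZ$. ∎

**Theorem 2 (restated).** *For fixed $r$ and large $n$, Algorithm 3 makes at most $r+2+6r\ln(1+1/\varepsilon)$ passes. With high probability it computes the random order Greedy MIS within $n^{1+\varepsilon}(\log n)^{O_r(1)}$ bits.*

*Proof.* With overwhelming probability, (2) holds, at most $\log^2n$ vertices arrive by time $2/n$, and all $x_v\le\log^2n$. Assume these events.

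Step 1 establishes the invariant on $I_t$ and $\mathcal C$. To see that Step 2 preserves it, note that a vertex arriving in $(t,t']$ has cost at most $KQ$ at time $t$. All circuits among these vertices thus have cost at most $(KQ)^r\le Y_t$, and Step 2(c) is correct.

Now let $C'$ be a circuit at time $t'$ with $c_{t'}(C')\le Y_{t'}$. Write $C'=C\setminus I_{t'}$ as in Observation 1. Then
$$c_t(C)\le(KQ)^r\,c_{t'}(C')\le Y_t^2,$$
so $C\in\mathcal C^+$ by Lemma 5. Hence $C'$ is among the sets formed in Step 2(d). None of those sets is free, so their minimal members are exactly the required circuits.

At time 1, every pending vertex has cost at most $Q^2$, while $Y_1\ge Q^{2r}$. So $\mathcal C$ contains all circuits, and Step 3 is correct. By Lemma 5, the algorithm holds $O(nZ)$ sets of at most $r$ vertices each. We let it abort if it exceeds this bound.

It remains to count the passes. Let $u=Z/t\ge(2Q)^{6r}$. In every iteration except the last,
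$$K\ge\frac{u^{1/(3r)}}{2Q}\ge u^{1/(6r)},$$
so $\log u$ is multiplied by at most $1-\frac1{6r}$. Initially $\log u\le(1+1/\varepsilon)\log Z$, and $\log u\ge\log Z$ throughout. There are therefore at most $1+6r\ln(1+1/\varepsilon)$ iterations, in addition to the $r+1$ passes of Step 1. ∎

## 6 Lower Bound in the Streaming Model

### 6.1 Construction

**Lemma 6.** *Let $k\le n$, $L\ge r$ and $q=k^{r-1}$. There are a set $\Omega$ of size $k\cdot2^{O_r(\sqrt{\log n}\log L)}$ and functions $f_{j,i}:[L]\to\Omega$, for $j\in[q]$ and $i\in[k]$, with two properties.*

*(a) For fixed $j$ and $z$, the values $f_{j,1}(z),\dots,f_{j,k}(z)$ are distinct.*

*(b) For $j'\ne j$ and any $i'$, at most $r-1$ values $z$ satisfy $f_{j',i'}(z)\in\{f_{j,1}(z),\dots,f_{j,k}(z)\}$.*

*Proof.* Let $d=\lceil\sqrt{\log n}\rceil$ and $b=\lceil(kd^r)^{1/(d-2r)}\rceil$, so that $b^d\ge k(db^2)^r$. Inner products of vectors in $[b]^d$ take at most $db^2$ values. Hence there is a set $\Sigma\subseteq[b]^d$ of $k$ vectors of equal norm. Identify each $j\in[q]$ with a tuple $(y_1,\dots,y_{r-1})\in\Sigma^{r-1}$.

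For each $j$, the pigeonhole principle gives $k$ distinct vectors $a_{j,i}\in[b]^d$ whose inner products with $y_1,\dots,y_{r-1}$ do not depend on $i$. Define
$$f_{j,i}(z)=a_{j,i}+zy_1+\dots+z^{r-1}y_{r-1}\ \in\ \Omega:=[rL^rb]^d.$$
The size bound follows from $\log|\Omega|\le d\log(2rL^r)+\frac d{d-2r}\log(kd^r)$. Property (a) is immediate.

For (b), let $j'=(y_1',\dots,y_{r-1}')$. For each $m\le r-1$, the polynomial $\langle f_{j',i'}(z)-f_{j,i}(z),y_m\rangle$ has degree at most $r-1$ and does not depend on $i$. If there were $r$ values $z$ as in (b), it would vanish identically. Its coefficient of $z^m$ then gives $\langle y'_m,y_m\rangle=\|y_m\|^2$. Equal norms force $y'_m=y_m$, and so $j'=j$. ∎

Fix positive integers $k_1,\dots,k_p\le n$. Put $q_\ell=k_\ell^{r-1}$ and $q_0=2$. Consider a tree with its root on level $p$ and its leaves on level 0. A node $\alpha$ on level $\ell\ge1$ has children $\alpha(j,i)$, for $j\in[q_\ell]$ and $i\in[k_\ell]$. Every node $\alpha$ on level $\ell\ge0$ receives an independent uniform *label* $J_\alpha\in[q_\ell]$.

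For each node $\alpha$ on level $\ell$ we define a hypergraph $G_\alpha$ on a vertex set $[r^{\ell+1}]\times W_\ell$. The first coordinate of a vertex is its *layer*. Every edge will consist of $r$ vertices from distinct layers. For a leaf, $|W_0|=1$, and the only possible edge is present if and only if $J_\alpha=1$.

For $\ell\ge1$, apply Lemma 6 with $k=k_\ell$ and $L=r^\ell$, and let $W_\ell=\Omega\times W_{\ell-1}$. The construction has two steps.

1. Embed each $G_{\alpha(j,i)}$ by $(z,w)\mapsto(z,f_{j,i}(z),w)$, and let $G'_\alpha$ be the union of these images on $[L]\times W_\ell$. Call a vertex *special* if it lies in the image of a child with $j=J_\alpha$.
2. Take $r$ copies of $G'_\alpha$ on disjoint sets of layers. Add as an edge every set that consists of one non-special vertex from each copy. The result is $G_\alpha$.

The edges added in the second step depend only on $J_\alpha$. By Lemma 6, different children have edge-disjoint images, and the special vertices of $G'_\alpha$ induce the disjoint union of the hypergraphs $G_{\alpha(J_\alpha,i)}$.

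### 6.2 Analysis

Define a random path from the root $\alpha_p$ by $\alpha_{\ell-1}=\alpha_\ell(J_{\alpha_\ell},U_\ell)$. The indices $U_\ell\in[k_\ell]$ are uniform and independent of everything else.

**Lemma 7.** *The leaf $\alpha_0$ and any MIS of $G_{\alpha_p}$ together determine $J_{\alpha_0}$.*

*Proof.* The position of $\alpha_0$ reveals $J_{\alpha_\ell}$ and $U_\ell$ for all $\ell\ge1$. Let $I$ be an MIS of $G_{\alpha_\ell}$. In at least one of the $r$ copies, $I$ contains only special vertices. Take the first such copy.

A special vertex $v\notin I$ of this copy lies in an edge contained in $I\cup\{v\}$. That edge stays inside the copy, because $v$ is special, so all its vertices are special. Hence $I$ restricts to an MIS of $G_{\alpha_{\ell-1}}$. Repeating this step yields an MIS of $G_{\alpha_0}$, whose size shows whether the edge is present. ∎

Consider players $0,\dots,p$, where player $\ell$ holds the labels on level $\ell$. In each of $p$ rounds, they write on a shared blackboard in the order $0,1,\dots,p$.

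**Lemma 8.** *Let $\Pi$ be the transcript of a deterministic protocol that writes $S$ bits. No function of $(\Pi,\alpha_0)$ equals $J_{\alpha_0}$ with probability greater than*
$$\frac12+\sum_{\ell=1}^p\sqrt{\frac S{k_\ell^{\,r}\,k_{\ell+1}\cdots k_p}}.$$

*Proof.* Let $X_\alpha$ denote all labels in the subtree of $\alpha$, including $J_\alpha$. Put $\iota_\ell=\mathrm I(X_{\alpha_\ell};\Pi\mid\alpha_\ell)$. The node $\alpha_\ell$ depends only on labels above level $\ell$ and on $U_{\ell+1},\dots,U_p$. Given $\alpha_\ell$, the labels in its subtree are therefore independent and uniform. Writing $J=J_{\alpha_\ell}$, superadditivity and the chain rule give
$$\iota_{\ell-1}=\frac1{k_\ell}\sum_{i}\mathrm I(X_{\alpha_\ell(J,i)};\Pi\mid\alpha_\ell,J)\le\frac{\iota_\ell}{k_\ell}.$$
Since $\iota_p\le S$, we obtain $\iota_\ell\le S/(k_{\ell+1}\cdots k_p)$.

For a prefix $N$ of the transcript and a fixed node $\alpha$, let $b_N(\alpha)$ be the total variation distance between the law of $J_\alpha$ given $N$ and the uniform law. The inputs consistent with $N$ form a product set, so the players' inputs remain independent given $N$. This has two consequences:

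- $b_N(\alpha)$ changes only when the player holding $J_\alpha$ writes.
- Further conditioning on $\alpha_\ell$ does not affect the law of the labels on levels $0,\dots,\ell$.

Let $\Pi_a$ be the transcript of the first $a$ rounds, and put $\delta_\ell=\mathbb E[b_{\Pi_{p-\ell}}(\alpha_\ell)]$. Then $\delta_p=0$, and the best guess for $J_{\alpha_0}$ succeeds with probability $1/2+\delta_0$.

Fix $\ell\ge1$, and let $N$ be the transcript just before player $\ell$ writes in round $p-\ell+1$. In this round, player $\ell$ has not yet written and player $\ell-1$ has finished. Therefore
$$\delta_\ell=\mathbb E[b_N(\alpha_\ell)]\qquad\text{and}\qquad\delta_{\ell-1}=\mathbb E[b_N(\alpha_{\ell-1})].$$
Given $(N,\alpha_\ell)$, the law of $\alpha_{\ell-1}$ is within distance $b_N(\alpha_\ell)$ of the uniform law on the children of $\alpha_\ell$. As $0\le b_N\le1$,
$$\delta_{\ell-1}\le\delta_\ell+\frac1{q_\ell k_\ell}\sum_{j,i}\mathbb E\big[b_N(\alpha_\ell(j,i))\big].$$
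Pinsker's inequality and superadditivity give
$$\sum_{j,i}\mathbb E\big[b_N(\alpha_\ell(j,i))^2\big]\le\sum_{j,i}\mathrm I(J_{\alpha_\ell(j,i)};N\mid\alpha_\ell)\le\iota_\ell.$$
By Cauchy–Schwarz, $\delta_{\ell-1}\le\delta_\ell+\sqrt{\iota_\ell/k_\ell^r}$. Summing over $\ell$ completes the proof. ∎

**Theorem 3 (restated).** *Fix $r$, let $n$ be large, and put $\rho=1-1/r$. A $p$-pass algorithm that finds an MIS of every $r$-uniform hypergraph with probability at least $2/3$ uses $M\ge n^{1/(1-\rho^p)}\,2^{-O_r(p^2\sqrt{\log n})}$ bits.*

*Proof.* Put $S=p(p+1)M$, $S'=100p^2S$ and $k_\ell=\lceil(S')^{\rho^{p-\ell}/r}\rceil$. Summing the geometric series in the exponents gives
$$k_\ell^{\,r}\,k_{\ell+1}\cdots k_p\ge S'\qquad\text{and}\qquad k_1\cdots k_p\le2^p(S')^{1-\rho^p}.$$

Suppose that $(S')^{1-\rho^p}\,2^{cp^2\sqrt{\log n}}\le n$, where $c=c(r)$ is sufficiently large. Then all $k_\ell\le n$. By Lemma 6, $G_{\alpha_p}$ has $k_1\cdots k_p\cdot2^{O_r(p^2\sqrt{\log n})}\le n$ vertices. Pad it with isolated vertices.

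Order the edges by the level on which they were created. Player $\ell$ knows the edges of level $\ell$, so the players can simulate the algorithm by writing its memory states on the blackboard. This takes $p$ rounds and $S$ bits.

Fix the random bits so that the algorithm succeeds with probability at least $2/3$ over the labels. By Lemma 7, $J_{\alpha_0}$ can then be guessed from $(\Pi,\alpha_0)$ with probability at least $2/3$. Lemma 8 bounds this probability by $1/2+p\sqrt{S/S'}=0.6$, a contradiction.

Hence $(S')^{1-\rho^p}>n\,2^{-cp^2\sqrt{\log n}}$. Since $1/(1-\rho^p)\le r$, the bound on $M$ follows. ∎

*Proof of Corollary 1.* The upper bounds follow from Theorem 2, with $\varepsilon=1/\log n$ in the semi-streaming case. For the lower bounds, note that $1/(1-\rho^p)>1+\rho^p\ge1+4^{-p/r}$. If $p\le\frac r6\log\log n$, Theorem 3 requires $n\cdot2^{\Omega(\log^{2/3}n)}$ bits. If $p\le\frac r2\log(1/\varepsilon)$ for fixed $\varepsilon$, the exponent of $n$ in Theorem 3 is a constant larger than $1+\varepsilon$. ∎

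## 7 Conclusion

Random order Greedy has residual sparsity on hypergraphs, provided that only minimal residual edges are counted. For fixed rank $r$, simulating it takes $\Theta(r\log\log n)$ semi-streaming passes, and no other MIS algorithm saves more than an absolute constant factor.

Our lower bound does not apply to the CONGESTED-CLIQUE, and our round bound there holds in expectation. Can the load rule of Algorithm 3 be distributed, so that $O(r\log\log\Delta)$ rounds suffice with high probability?
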